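\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Playing a finite range Maximum Entropy Potential with hidden neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We take the Gibbs distribution of an arbitrary Maximum Entropy potential of finite range $R$ on $N$ neurons. We prove that it is \textit{exactly} the law of $N$ recorded neurons in a finite network of conditionally independent sigmoid neurons with one bin of memory, the other neurons being hidden. The synapses between recorded neurons can be prescribed at will. The network has at most $2^{NR/2+O(N)}$ neurons, and for almost every potential any such network has at least $2^{NR/2-1}$. For fixed $N$ the size is therefore optimal up to a constant factor. If larger finite networks with longer memory are allowed, all synapses can instead be inhibitory, with one arbitrarily small weight and an arbitrarily long minimal delay.
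\end{abstract}

\maketitle

Spike trains recorded from a population of neurons are commonly described in two ways. A neuro-mimetic model, such as the Generalized Linear Model \cite{pillow} or the kinetic Ising model \cite{hertz}, proposes a mechanism: each neuron sums its synaptic inputs and fires, independently of the others, with a probability given by a non linear function of this sum. A Maximum Entropy (MaxEnt) model \cite{jaynes} proposes none. It is the Gibbs distribution of a potential, a linear combination of spike interactions which may be simultaneous \cite{schneidman} or spread over several time bins \cite{marre}. Cofr\'e and Cessac \cite{cc} showed how to pass from the first description to the second: a network with finite memory has a canonical potential, whose coefficients can be heard on periodic orbits. They also observed that networks of $N$ neurons have far fewer parameters than potentials on $N$ neurons, so that most potentials are not reached in this way. A recording, however, contains only part of a network, and the hidden neurons \cite{hidden} bring parameters of their own.

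This paper deals with the opposite direction. Given a MaxEnt potential, is there a finite neuro-mimetic network whose recorded neurons have exactly its spatio-temporal statistics? How many neurons does it take, and what does the potential impose on the synapses?

Several neighboring results are known. Hidden units make stochastic networks universal for the law of a single pattern, or of a single input-output step \cite{static}. Spiking networks can sample a prescribed law of their instantaneous state, with time correlations dictated by the sampler \cite{buesing}. Temporal Boltzmann machines approximate chains with finite memory \cite{odense}. Noiseless threshold networks simulate finite automata \cite{minsky}, and the square root of the number of states gives the right order for their size if they may spend several steps on each symbol \cite{automata}. To our knowledge, the equality of two laws on infinite spike trains has not been obtained. It meets two obstacles. Each recorded spike contains fresh noise, which hidden neurons cannot relay in time for the next bin, although the potential may prescribe any dependence between consecutive bins. Moreover, whatever the hidden neurons store is corrupted at every step. The recorded process then has, in general, an infinite memory, and infinitely many interactions must be cancelled with finitely many weights.

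Time is discrete, and $z_i(n)\in\{0,1\}$ tells whether neuron $i$ fires in bin $n$. We fix a \textit{sigmoid} $g$, that is, a strictly increasing $C^1$ function from $\mathbb{R}$ onto $(0,1)$. In a \textit{network} of $M$ neurons the variables $z_1(n),\dots,z_M(n)$ are independent given the past, and neuron $i$ fires with probability
\begin{equation}\label{net}
g\Big(I_i+\sum_{j=1}^M\sum_{d\ge1}W^{(d)}_{ij}\,z_j(n-d)\Big).
\end{equation}
The stimuli $I_i$ are constant and all parameters are finite. A nonzero $W^{(d)}_{ij}$ is a \textit{synapse} of delay $d$, and there are finitely many synapses. The network is \textit{one-step} if all delays equal $1$; for the logistic $g$ this is the kinetic Ising model with parallel updates. Transition probabilities being positive, a network has a unique stationary law. The first $N$ neurons are \textit{recorded}. Their pattern is denoted by $\omega(n)\in\cA=\{0,1\}^N$, and we set $q=2^N$. The block of patterns from time $n_1$ to time $n_2$ is $\omega_{n_1}^{n_2}$.

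A \textit{potential} of range $R=D+1$ is a real function $\cH$ of $\omega_0^D$. We use the following facts \cite{cc}. The Gibbs distribution $\mu$ of $\cH$ is a stationary Markov chain of memory $D$, whose transition probabilities $P[y|u]$, $u\in\cA^D$, $y\in\cA$, are strictly positive. Conversely, each such chain is the Gibbs distribution of one canonical potential. This potential has $2^{NR}-2^{N(R-1)}$ coefficients, which are linear functions of the numbers $\log P[y|u]$. We say that a network \textit{plays} $\cH$ if the stationary law of the whole sequence $(\omega(n))_{n\in\mathbb{Z}}$ is $\mu$. For every sigmoid we prove three statements.

(A) \textit{Every potential of range $R$ on $N$ neurons is played by a one-step network with at most $2^{NR/2+CN}$ neurons, where $C$ is an absolute constant. The $N^2$ weights between recorded neurons can be prescribed arbitrarily.}

(B) \textit{For Lebesgue almost every canonical potential of range $R$ on $N$ neurons, a one-step network playing it has at least $2^{NR/2-1}$ neurons.}

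(C) \textit{Let $w>0$ and $L\ge1$. Every potential of finite range is played by a finite network in which all synapses have weight $-w$ and delay at least $L$.}

In (C) the size of the network depends on the potential, on $w$, on $L$ and on $g$.

Two tools serve in both constructions. The first turns a limit into an equality. Let $\Psi_j$ be continuous maps from a closed ball of $\mathbb{R}^d$, centered at $X_0$, to $\mathbb{R}^d$. Suppose that
\begin{equation}\label{tune}
\Psi_j(X)\longrightarrow\cL(X-X_0)\quad\text{uniformly},
\end{equation}
with $\cL$ linear and invertible. \textit{Then $\Psi_j$ has a zero for $j$ large.} Indeed, $X\mapsto X-\cL^{-1}\Psi_j(X)$ eventually maps the ball into itself, and Brouwer's theorem applies. The quantities tuned in this way will be biases of coins. A positive law $(\pi_1,\dots,\pi_p)$ is sampled by a list of $p-1$ independent coins with success probabilities
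\begin{equation}\label{coins}
\theta_j=\pi_j/(\pi_j+\dots+\pi_p)\in(0,1).
\end{equation}
One returns the index of the first success, or $p$ if there is none.

The second tool says that a memory may be blurred, provided the blur grows fast enough with age. For $v=(v_1,\dots,v_c)\in\cA^c$ and $y\in\cA$, write $v*y=(v_2,\dots,v_c,y)$. \textit{For all $c\ge1$ and $0<\delta<1$ there is an invertible stochastic matrix $G$ on $\cA^c$ such that}
\begin{equation}\label{blur}
\sum_{v\in\cA^c}G^{-1}(a,v)\,f(v)\,G(v*y,a')>0
\end{equation}
\textit{for all $a,a'\in\cA^c$, $y\in\cA$ and $f:\cA^c\to[\delta,1]$.}
To see this, let $U$ be the $q\times q$ matrix with entries $1/q$, take $0<\eta<\delta/(2q^c)$, and set
\[
T_j=(1-\eta^j)\Id+\eta^jU,\qquad G=T_1\otimes\dots\otimes T_c .
\]
The inverse $T_j^{-1}=(\Id-\eta^jU)/(1-\eta^j)$ has diagonal entries at least $1$, and its other entries have modulus at most $2\eta^j/q$. The term $v$ of (\ref{blur}) is $f(v)T_c(y,a'_c)$ times
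\[
T_1^{-1}(a_1,v_1)\prod_{j=2}^cT_j^{-1}(a_j,v_j)\,T_{j-1}(v_j,a'_{j-1}).
\]
The factor of index $j$ is at least $\eta^{j-1}/q$ if $v_j=a_j$, and has modulus at most $2\eta^j/q$ otherwise. So the term $v=a$ is positive, and each of the $q^c-1$ others is in modulus at most $2\eta/\delta$ times this term. This proves (\ref{blur}). We always take $\delta=\min P[y|u]$. Obtaining positive matrices by a change of basis is a classical idea in the theory of hidden Markov chains \cite{heller}.

Let us now build the network of (A). Increasing $D$ if necessary, we assume $D\ge8$, and we take $c=7$. Most neurons will be \textit{gates}. A Boolean function $\one[\sum_j\alpha_jz_j\ge\alpha_0]$ with integer coefficients is computed by a neuron with input $\beta(\sum_j\alpha_jz_j-\alpha_0+\frac12)$. Whatever its inputs, it errs with probability at most $\max\{g(-\beta/2),1-g(\beta/2)\}$. By ``$\beta=\infty$'' we mean the limit in which the gain $\beta$ tends to infinity. In the end $\beta$ will be finite.

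The recent past is held by a \textit{pool} of $m=2\ell^2$ hidden neurons, where $\ell=q^{c+1}$. The pool acts on every neuron, its own included, only through its spike count $k\in\{0,\dots,m\}$. A \textit{label} is a pair $(a,b)\in\cA^c\times\cA$. One should think of $a$ as a blurred copy of the last $c$ recorded patterns, and of $b$ as a proposal for the next one. We number the labels from $1$ to $\ell$ and give the count $k$ the label
\[
\lambda(k)=\min\{\ell,\max\{1,k-\ell^2\}\}.
\]
For each label $i$ the pool contains $\ell$ pairs of gates. In each pair, one gate tests whether the previous count satisfies $\lambda(k)\ge i$, and the other whether $\lambda(k)\le i$. Each pool neuron also has two \textit{control} neurons, with opposite weights, large enough to force it to fire or to stay silent. At $\beta=\infty$ a pattern of the control neurons thus determines a map $F$ from the label of the present count to the next count. We use two families of maps.

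(i) All maps $F(i)=\ell^2+\varphi(i)$ with $1\le\varphi(i)\le\ell$. To obtain one, let $\varphi(i)$ pairs of label $i$ follow their tests, for every $i$. Each of these pairs contributes $1+\one[\lambda(k)=i]$ spikes. In every other pair force exactly one spike.

(ii) The constants $0,\dots,m$, and the steps $F(j)=k+\one[j\ge i]$ and $F(j)=k+\one[j\le i]$ with $0\le k<m$, $1\le i\le\ell$. Here at most one pool neuron follows its test. This family has $O(\ell^3)$ members.

The first family will carry the dynamics, and the second will correct the effect of the noise. We identify a map with its $\ell\times(m+1)$ matrix of $0$'s and $1$'s. Let $\cX$ be the affine space of real $\ell\times(m+1)$ matrices with row sums $1$, and let $V\in\cX$ have all entries equal. \textit{The matrix $V$ is interior, in $\cX$, to the convex hull of family} (ii). Indeed, $V$ is the average of the constant maps. Suppose that a linear form $\sum_{j,k}e(j,k)X(j,k)$ reaches at $V$ its maximum over the hull. It then takes this maximal value on every constant map. With $\Delta(j,k)=e(j,k+1)-e(j,k)$, this gives $\sum_j\Delta(j,k)=0$, while the steps give $\sum_{j\ge i}\Delta(j,k)\le0$ and $\sum_{j<i}\Delta(j,k)\le0$. All these sums must vanish. Hence $\Delta=0$ and the form is constant on $\cX$, which proves the claim.

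An interior point of the hull is a combination of all its generators with positive coefficients. Taking an affine right inverse of $\pi\mapsto\sum_F\pi_FF$ through such a combination, we get a closed ball $\cB\subset\cX$ centered at $V$, and positive laws $\pi(X)$ on family (ii), continuous in $X$, such that
\begin{equation}\label{mix}
\sum_F\pi_F(X)\,F=X,\qquad X\in\cB .
\end{equation}

The recorded neurons read the proposal through one intermediate layer, made of the $\ell$ gates $t_i=\one[\lambda(k)\ge i]$. Let $b_r(i)$ be bit $r$ of the proposal in label $i$, with $b_r(0)=0$. Recorded neuron $r$ receives
\[
\beta\Big(\sum_{i=1}^\ell\big(b_r(i)-b_r(i-1)\big)t_i-\tfrac12\Big),
\]
together with the prescribed synapses from the recorded neurons. These do not grow with $\beta$. At $\beta=\infty$ the pattern $\omega(n)$ is therefore the proposal in $\lambda(k(n))$, where $k(n)$ denotes the count of the pool at time $n-2$.

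Where is the potential stored? Split the block $u=\omega_{n-D}^{n-1}$ as $u=(x,v)$, with $v=\omega_{n-7}^{n-1}$. We call $x=\omega_{n-D}^{n-8}$ the \textit{address}. A feedforward \textit{controller} reads $x$ and draws the map which sends $k(n)$ to $k(n+1)$. One list of coins (\ref{coins}) selects either a member of family (ii) or the option ``family (i)''. For each label $i$ another list selects $\varphi(i)$. This makes $O(\ell^3)$ coins, whose biases $\theta_j(x)$ will be chosen below.

The biases are kept in a square array of synapses, following the classical method of threshold circuit synthesis \cite{synthesis,automata}. Each bit of $x$ is carried to time $n-8$ by its own chain of copying gates. The bits are divided into two halves $x',x''$, whose lengths differ by at most one. Six layers follow. Layer 1 has a detector for each value of $x'$ and for each value of $x''$. Layer 2 copies the detectors of $x''$. It also contains, for each pair $(x'',j)$, a neuron without stimulus which receives the weight $g^{-1}(\theta_j(x',x''))$ from the detector of each $x'$. These are the only hidden neurons which are not gates. Layer 3 takes the AND of neuron $(x'',j)$ with the copied detector of $x''$, and layer 4 takes the OR over $x''$. If no gate errs, layer 4 displays independent coins with biases $\theta_j(x)$. Layer 5 has a gate for each event ``this member of (ii) is selected'' and ``family (i) is selected and $\varphi(i)=i'$''. These events are conjunctions of coins and negated coins. Layer 6 consists of the control neurons, each of which is an OR of gates of layer 5. It fires at time $n-2$, as required to act on $k(n+1)$.

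The copying chains use at most $ND^2$ neurons, so the whole network has $O(\ell^32^{ND/2})$ neurons. This is the size announced in (A).

Once the network is unrolled in time, the spikes of the controller which serve to produce $k(n+1)$ serve for nothing else. The same holds for the spikes $t_i$ which produce $\omega(n)$. Summing them out, we find that $(\omega_{n-D}^{n-1},k(n))$ is a Markov chain. It moves from $(u,k)$ to $(u*y,k')$ with probability $E_u(k,y)\,Q_x(k,k')$, where $E_u$ describes the recorded neurons and $Q_x$ the pool and its controller. For finite $\beta$ both kernels are positive, so this chain has a unique stationary law.

How can one make sure that its first component has law $\mu$? It is enough to find laws $\Lambda_u$ on the counts such that
\begin{equation}\label{inter}
\sum_k\Lambda_u(k)E_u(k,y)Q_x(k,k')=P[y|u]\,\Lambda_{u*y}(k')
\end{equation}
for all $u=(x,v)$, $y$ and $k'$. This is the intertwining criterion of Rogers and Pitman \cite{rp}. Under (\ref{inter}) the law $\mu(u)\Lambda_u(k)$ is stationary. Start from it and apply (\ref{inter}) $n$ times. The probability of seeing $u,y_1,\dots,y_n$ and ending with the count $k'$ is $\mu(u,y_1,\dots,y_n)\Lambda_{u'}(k')$, where $u'$ is the final block. Summing over $k'$ shows that the network plays $\cH$. We are left with finitely many equations.

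To solve them we let the pool be in a uniformly random count with a small probability $\varepsilon$. Let $\Xi$ be the matrix of the map $i\mapsto\ell^2+i$, and $\Pi$ the $(m+1)\times\ell$ matrix of $\lambda$, so that $\Xi\Pi=\Id$. With $G$ as in (\ref{blur}) and $u=(x,v)$, set
\[
\Lambda_u(k)=(1-\varepsilon)\sum_{a,b}G(v,a)\,p_u(b)\,\Xi\big((a,b),k\big)+\frac{\varepsilon}{m+1},
\]
where the vector $p_u$ is defined by the $q$ linear equations
\begin{equation}\label{emit}
\sum_k\Lambda_u(k)E_u(k,y)=P[y|u],\qquad y\in\cA .
\end{equation}
At $\beta=\infty$ the matrix of this system is $(1-\varepsilon)\Id$. If also $\varepsilon=0$, the solution is $P[\cdot|u]$. So for $\varepsilon$ small and $\beta$ large the solution is unique, positive and continuous in $(\varepsilon,1/\beta)$. Summing (\ref{emit}) over $y$ shows that $p_u$, hence $\Lambda_u$, is a probability.

For each address $x$ we define two stochastic matrices, with rows indexed by $(v,y)\in\cA^c\times\cA$:
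\begin{align*}
B_x\big((v,y),k\big)&=\Lambda_u(k)E_u(k,y)/P[y|u],\\
S_x\big((v,y),(a',b')\big)&=G(v*y,a')\,p_{u*y}(b').
\end{align*}
They do not depend on the coins. Equation (\ref{inter}) now reads
\begin{equation}\label{matrix}
B_xQ_x-(1-\varepsilon)S_x\Xi-\varepsilon V=0 .
\end{equation}
Let $\bar B_x$ and $\bar S_x$ be the values at $\beta=\infty$ of the $\ell\times\ell$ matrices $B_x\Pi$ and $S_x$. For $\varepsilon=0$ we have $\bar B_x=G\otimes\Id$. The entry of $A_x=\bar B_x^{-1}\bar S_x$ in row $(a,y)$ and column $(a',b')$ is then
\[
\sum_vG^{-1}(a,v)\,P[b'|(x,v)*y]\,G(v*y,a'),
\]
which is positive by (\ref{blur}). We fix $\varepsilon>0$ so small that all the $\bar B_x$ remain invertible and all the $A_x$ remain positive. The rows of $A_x$ sum to $1$.

We can now choose the coins. Take a matrix $X_x\in\cB$ for each address. At address $x$, select the member $F$ of family (ii) with probability $\varepsilon\pi_F(X_x)$. Select family (i) with probability $1-\varepsilon$, and draw $\varphi(i)$ from $A_x(i,\cdot)$. The weights of layer 2, and hence the kernels $Q_x$, are continuous in $X=(X_x)_x$. The probability that some gate errs tends to $0$ uniformly in $X$ as $\beta\to\infty$. By (\ref{mix}),
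\[
Q_x\longrightarrow\Pi\big[(1-\varepsilon)A_x\Xi+\varepsilon X_x\big]
\]
uniformly. Since $\bar B_xA_x=\bar S_x$ and $\bar B_xV=V$, the left side of (\ref{matrix}) tends uniformly to $\varepsilon\bar B_x(X_x-V)$. It has zero row sums for every $\beta$, and multiplication by $\varepsilon\bar B_x$ is invertible on matrices with zero row sums. Taking all addresses together, we are in the situation (\ref{tune}). For a large finite $\beta$ some $X$ solves all the equations (\ref{matrix}), and (A) is proved.

Could a much smaller network do? The parameter count of \cite{cc}, applied with hidden neurons, says no. A one-step network of $M$ neurons has $M(M+1)$ parameters. Its stationary law is a rational function of its positive transition matrix, hence a $C^1$ function of these parameters. So are the conditional probabilities of $\omega(D)$ given $\omega_0^{D-1}$, and so are the canonical coefficients computed from them. The image of a $C^1$ map into a space of larger dimension has measure zero. Outside a null set of canonical potentials we thus need
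\[
2M^2\ge M(M+1)\ge2^{NR}-2^{N(R-1)}\ge2^{NR-1},
\]
which is (B).

The pool relies on strong synapses which act from one bin to the next. This may look unavoidable, since the potential couples consecutive bins. To prove (C) we must do without them. From now on every synapse has weight $-w$ and delay at least $L$, where we may take $L$ to be an integer. We set $L_0=9L$.

Weakness is overcome by redundancy, in the spirit of \cite{neumann}. Let a neuron inhibit $K_1$ relays without stimulus. They fire with probability $g(-w)$ after a spike and $g(0)$ after a silence. By the law of large numbers, a neuron inhibited by all relays, with stimulus $K_1w(g(0)+g(-w))/2$, copies the original neuron with an error tending to $0$ as $K_1\to\infty$. Make $K_2$ such copies of each of several inputs. A neuron inhibited by all the copies, with stimulus $K_2w/2$, computes the NOR of the inputs. Its error is as small as we wish if we choose first $K_2$, then $K_1$, large. This takes three synaptic steps. Any Boolean function is computed by three layers of NOR gates: negate the inputs, detect each input pattern on which the function vanishes, and take the NOR of these detectors. This fits in $L_0$ bins, older inputs being read through longer delays.

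Call \textit{module} a group of output neurons, fed by a private feedforward circuit which reads finitely many spike variables, all at least $L_0$ bins old. These may include earlier outputs of the same module. \textit{A module can realize exactly any strictly positive conditional law of its output pattern given its input pattern.} Indeed, provide a list of coins (\ref{coins}) for each input pattern. A coin is a neuron with no incoming synapse and with stimulus $g^{-1}(\theta_j)$. Each output bit is then a Boolean function of the inputs and coins. Let the programmed conditional law range over a small ball around the desired one. As the errors of the gates tend to $0$, the realized law tends uniformly to the programmed one, and (\ref{tune}) applies to the difference between the realized and the desired law.

Slowness requires another idea. Assume $D\ge1$ and apply (\ref{blur}) with $c=D$. With $P_y(v,v')=P[y|v]\,\one[v'=v*y]$, the matrices
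\[
\Gamma_y=G^{-1}P_yG
\]
have positive entries. Their sum $\Gamma$ is stochastic, with invariant law $\mu_DG$, where $\mu_D$ is the law of $D$ consecutive patterns under $\mu$. Moreover
\[
\mu_DG\,\Gamma_{y_1}\cdots\Gamma_{y_n}\one=\mu_DP_{y_1}\cdots P_{y_n}\one=\mu(y_1,\dots,y_n).
\]
So $\mu$ is obtained by running the stationary chain $s(n)\in\cA^D$ with matrix $\Gamma$, and then drawing the patterns independently, $\omega(n)=y$ having the positive probability
\begin{equation}\label{edge}
\Gamma_y\big(s(n-1),s(n)\big)\big/\,\Gamma\big(s(n-1),s(n)\big).
\end{equation}

It remains to generate $s$ with modules. One would like to draw it at widely spaced times, and to fill in the gaps afterwards. But a noisy network has no perfect clock. We shall use a random clock, arranged so that it fails only at times when the chain forgets its past. This combines the regeneration of Markov chains \cite{regeneration} with the greedy selection of an independent set from a coloring \cite{linial}.

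Let $K$ be a power of $2$ and $\gamma=L_0/K$. For $K$ large we can write $\Gamma=(1-\gamma)\Gamma'+\gamma\Gamma^0$, where $\Gamma^0$ has uniform rows and $\Gamma'$ is positive and stochastic. A group of $\log_2K$ fair coins provides independent uniform \textit{colors} $\chi(n)\in\{1,\dots,K\}$. Complete $\{\chi(n-1),\dots,\chi(n-L_0)\}$ to a set of exactly $L_0$ colors by adding the smallest missing ones. Call $n$ a \textit{reset} if $\chi(n)$ belongs to this set. This has probability $\gamma$ whatever the earlier colors, so resets occur independently. Given the colors, let $s(n)$ be uniform and independent of the past at a reset, and let it have law $\Gamma'(s(n-1),\cdot)$ otherwise. After averaging over the colors, $s$ is the stationary chain with matrix $\Gamma$.

Next, go through the colors $1,\dots,K$ in order. Declare to be an \textit{anchor} each time of the current color which is not a reset and has no anchor of an earlier color within distance $L_0$. If two times of the same color are within distance $L_0$, the later one is a reset. Anchors are therefore more than $L_0$ apart. Each time is a reset or lies within distance $L_0$ of an anchor, so any $2L_0+1$ consecutive times contain a reset or an anchor. Finally, whether $n$ is an anchor depends only on the colors within distance $(K+1)L_0$ of $n$.

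Given the colors, three modules now suffice. The first draws $s$ at the anchors. For an anchor $n$, let $n'<n$ be the latest reset or anchor, so that $n-n'\le2L_0+1$. Given the earlier anchor values, $s(n)$ has law $(\Gamma')^{n-n'}(s(n'),\cdot)$ if $n'$ is an anchor. Otherwise its law is the common row of $\Gamma^0(\Gamma')^{n-n'}$. Both laws are positive. In the first case $n-n'>L_0$, so the module has time to read its own output $s(n')$. At times which are not anchors it emits a uniform word.

The second module fills the gaps. Remove the anchors from the time axis and cut it just before each reset. What remains is a union of intervals of length at most $2L_0+1$. By the Markov property, the restrictions of $s$ to these intervals are independent given the colors and the anchor values. Each has a positive law, determined by nearby colors and by the values at the adjacent anchors, if any. At the first time of an interval the module emits the whole restriction as one word, padded with uniform letters to length $2L_0+1$. At other times it emits a uniform word.

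The third module reads $s(n-1)$ and $s(n)$ from the colors and from the outputs of the first two, and draws $\omega(n)$ from (\ref{edge}). Its outputs are the recorded neurons. Each module needs only a bounded window of the colors and of the preceding modules. This window may extend to later indices, so we run each module with a fixed lag behind the preceding ones, large enough to make all its inputs at least $L_0$ bins old. A fixed lag does not change a stationary law. The resulting network plays $\cH$, and (C) is proved.

The sign of the weight matters here. If all synapses are excitatory and the network starts from silence, the spike variables are increasing functions of independent noise variables. By Harris' inequality \cite{harris} their covariances are nonnegative, and this passes to the stationary limit. Such a network cannot play an Ising potential on two neurons with a negative coupling.

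Together with \cite{cc}, these results show that the two descriptions of spike trains coincide once both are allowed hidden neurons. \textit{A stationary spike process is the marginal of a finite network} (\ref{net}) \textit{if and only if it is the marginal of a Gibbs distribution of finite range on finitely many neurons.} One implication holds because a network is a Markov chain with positive transition probabilities. The other is (A), applied to the larger set of neurons. This class of processes is thus the same for every sigmoid. It does not shrink if one imposes one bin of memory and given synapses between the recorded neurons. Nor does it shrink if one imposes, instead, weak and slow inhibition everywhere.

It was noted in \cite{cc} that the functional couplings of a MaxEnt model depend on the synaptic weights in an intricate way. Without an assumption on the unrecorded part of the network, they place no constraint on the synapses between recorded neurons, even when every interaction is known exactly. Likewise, an interaction between consecutive bins does not establish the existence of a synapse acting on that time scale.

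Our networks are large and finely tuned, and we do not propose them as models of a real circuit. Two questions about their size remain. The bounds (A) and (B) differ by a factor $2^{O(N)}$, which matters for many neurons and short memory. Also, (B) says nothing about potentials with few terms, which form a null set. We do not know whether every pairwise potential can be played exactly by a number of neurons polynomial in $N$ and $R$.

\end{document}
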